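\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{remark}{Remark}

\begin{document}
\title{An Elementary Proof of Parameterized Convex Universal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given for the theorem of Kim and Kim that parameterized max-affine (PMA) networks uniformly approximate every parameterized convex continuous function. One quadratic bound, obtained from uniform continuity, handles both the dependence on the condition variable and the boundary of the decision space. The proof uses only the definition of convexity and basic properties of compact sets. It also yields a stronger conclusion: the slopes can be constant, and the biases can be affine apart from one common quadratic term. The results for parameterized log-sum-exp (PLSE) networks follow, together with a bound on the network size for Lipschitz targets.
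\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} problems in control and learning ask for a decision $u$ that minimizes a cost $f(x,u)$ once a condition $x$ has been observed. If the cost is convex in $u$, each decision is the solution of a convex program. A learned model of such a cost should therefore be convex in $u$ while remaining flexible in $x$ \cite{amos,schaller}.

When there is no condition variable, max-affine (MA) and log-sum-exp (LSE) networks approximate every continuous convex function on a compact convex set \cite{calafiore}. Kim and Kim \cite{kim} let the coefficients of these networks vary continuously with $x$. Their main theorem \cite[Theorem 3]{kim} states that the resulting parameterized MA (PMA) networks are universal, and the same follows for parameterized LSE (PLSE) networks. Their proof fixes points of the decision space and follows the subdifferentials at those points as $x$ varies. This requires upper hemicontinuity, approximate selections built from partitions of unity, and the Arzel\`a--Ascoli theorem. A Lipschitz assumption is then removed by Moreau--Yosida regularization and Dini's theorem, and a further reduction treats decision spaces with empty interior.

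In this study, the theorem is proven in full generality without following any slope as $x$ varies. A term of a maximum has to be accurate only near one point, provided that it is nowhere much too large. Each term is therefore built for a single condition $y$ and lowered by $K\lVert x-y\rVert^2$ at other conditions. Its slope comes from one minimization penalized with the same constant $K$. The upper and lower error estimates then become two instances of one inequality.

Section~\ref{sec:pre} fixes the setting and reviews earlier work. Section~\ref{sec:main} states the theorem, derives its consequences, and compares the argument with other routes. Section~\ref{sec:con} gives a summary. The whole proof of the main theorem is Appendix~\ref{app:main}, which depends on no other result of this paper or of the references.

\section{Preliminaries}
\label{sec:pre}
Throughout, the condition space $X\subset\mathbb{R}^n$ is compact, the decision space $U\subset\mathbb{R}^m$ is compact and convex, and both are nonempty. The interior of $U$ may be empty. The symbols $\langle\cdot,\cdot\rangle$ and $\lVert\cdot\rVert$ denote the Euclidean inner product and norm, and $\lVert\cdot\rVert_\infty$ denotes the supremum norm.

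\subsection{Parameterized convex functions and networks}
\begin{definition}[Parameterized convexity]
Call $f:X\times U\to\mathbb{R}$ \textup{parameterized convex} when each slice $f(x,\cdot)$ is convex on $U$.
\end{definition}

\begin{definition}[PMA and PLSE networks \cite{kim}]
Continuous maps $a_i:X\to\mathbb{R}^m$ and $b_i:X\to\mathbb{R}$, $1\le i\le I$, determine the terms $\ell_i(x,u)=\langle a_i(x),u\rangle+b_i(x)$. The associated PMA network, and the PLSE network of temperature $T>0$, are
\begin{equation}
\max_{1\le i\le I}\ell_i
\qquad\text{and}\qquad
T\log\sum_{i=1}^{I}e^{\ell_i/T}.
\label{eq:networks}
\end{equation}
\end{definition}

An \emph{ordinary universal approximator} is a family of continuous maps $X\to\mathbb{R}^k$ that is dense, in the supremum norm, among all such maps.

\subsection{Related works and existing proof techniques}
PMA and PLSE networks have since been used in amortized optimization \cite{kim2}, but no later proof of \cite[Theorem 3]{kim} is known to the author. An older relative is De Giorgi's representation of an integrand, convex in a variable ranging over all of $\mathbb{R}^m$, as a countable supremum of affine functions with continuous coefficients \cite{degiorgi}.

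Two recent studies use approximators close to the one constructed here. Nehzati \cite{nehzati} shows that finite maxima of sections of a kernel are dense among functions that are already given as suprema of such sections over a compact set. Park and Kim \cite{park} approximate smooth semiconvex functions by an MA network minus a quadratic. Their quadratic involves all variables, so it does not preserve convexity in a decision variable.

Each device used below is classical. The quadratic bound is the one in the standard proof of Korovkin's theorem \cite{korovkin}. The penalized minimizer and its optimality inequality are Moreau's \cite{moreau}; the same minimization appears in \cite{kim}, where it serves to regularize the target. Suprema of downward paraboloids are familiar from sup-convolution \cite{lasry}, and the covering step is that of Stone's lattice approximation argument \cite{stone}. The contribution of this study is to combine them, with a single constant, into a direct proof.

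\section{Main Result}
\label{sec:main}
This section shows that i) a small subclass of PMA networks is already universal, ii) the other universality statements of \cite{kim} follow, and iii) the number of terms can be bounded for Lipschitz targets.

\subsection{Approximators with constant slopes}
Only terms of the form
\begin{equation}
\ell_i(x,u)=\langle a_i,u\rangle+c_i-K\lVert x-y_i\rVert^2
\label{eq:form}
\end{equation}
are needed, where $a_i\in\mathbb{R}^m$, $c_i\in\mathbb{R}$, and $y_i\in X$ are constants and $K>0$ is common to all terms. The slopes are constant and the biases are polynomials in $x$. Hence, the continuity required of the coefficients is automatic.

\subsection{Universal approximation theorem}
The following statement contains \cite[Theorem 3]{kim}.

\begin{theorem}[PMA with constant slopes is universal]
\label{thm:main}
Let $f:X\times U\to\mathbb{R}$ be continuous and parameterized convex, and let $\epsilon>0$. Then, some PMA network $\hat f$ with terms of the form \eqref{eq:form} satisfies $\lVert\hat f-f\rVert_\infty<\epsilon$.
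\end{theorem}
\begin{proof}
The argument is given in Appendix~\ref{app:main}.
\end{proof}

The two corollaries below are deduced as in \cite{kim} and are included for completeness.

\begin{corollary}[PLSE with constant slopes is universal]
\label{cor:plse}
For $f$ and $\epsilon$ as in Theorem~\ref{thm:main}, there are $\overline T>0$ and terms of the form \eqref{eq:form} whose PLSE network $\hat f_T$ satisfies $\lVert\hat f_T-f\rVert_\infty<\epsilon$ for every $T\in(0,\overline T)$.
\end{corollary}
\begin{proof}
Take $\hat f=\max_{i\le I}\ell_i$ from Theorem~\ref{thm:main} with accuracy $\epsilon/2$. Since $e^{\hat f/T}\le\sum_i e^{\ell_i/T}\le Ie^{\hat f/T}$, one has $0\le\hat f_T-\hat f\le T\log I$. Thus, $\overline T=\epsilon/(2\log(I+1))$ suffices.
\end{proof}

\subsection{Implementation guidelines}
In applications, the coefficients are the outputs of trainable networks. This causes no loss of universality.

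\begin{corollary}[Coefficients may come from ordinary universal approximators]
The approximations in Theorem~\ref{thm:main} and Corollary~\ref{cor:plse} can also be achieved by terms whose slopes and biases belong to prescribed ordinary universal approximators.
\end{corollary}
\begin{proof}
Start from terms that give accuracy $\epsilon/2$, and put $R=\max_{u\in U}\lVert u\rVert$. Approximate every slope and bias uniformly within $\epsilon/(2(R+1))$. Each term then changes by at most $\epsilon/2$. Both operations in Eq.~\eqref{eq:networks} are monotone in the terms and commute with adding a common constant. The network therefore also changes by at most $\epsilon/2$.
\end{proof}

All these estimates persist on subsets of $X\times U$, which covers the condition-dependent decision spaces of \cite{kim}. For a Lipschitz target, the construction also controls the number of terms.

\begin{theorem}[One term per point of a net is enough]
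\label{thm:size}
Let $f$ be parameterized convex and $L$-Lipschitz on $X\times U$, with $L>0$. Suppose that $X\times U$ is covered by $I$ closed balls of radius $r>0$ centered in $X\times U$. Then, some PMA network $\hat f$ with $I$ terms of the form \eqref{eq:form} satisfies $\lVert\hat f-f\rVert_\infty<2Lr$.
\end{theorem}
\begin{proof}
The argument is given in Appendix~\ref{app:size}.
\end{proof}

For fixed $X$ and $U$, this gives $I=O((L/\epsilon)^{n+m})$ as $\epsilon\to0^+$. No optimality is claimed for this bound.

\begin{remark}[Comparison to the original proof]
The proof in \cite{kim} rests on a selection theorem, six lemmas, and two reductions. Most of this work addresses two obstacles. First, a subgradient at a fixed decision may have no continuous choice in $x$, as for $f(x,u)=\lvert u-x\rvert$ at $u=0$. Second, it may not exist, as for $-\sqrt u$ on $[0,1]$ at $u=0$. Neither obstacle arises in Appendix~\ref{app:main}. Each slope is computed for one condition only, and at a penalized minimizer, where it is given by a formula.
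\end{remark}

\begin{remark}[Comparison to other short routes]
Standard tools suggest two other ways to shorten the proof, for which no novelty is claimed. One applies the MA theorem of \cite{calafiore} to finitely many slices, joins the results by a partition of unity, and rewrites a sum of maxima as one maximum. The other applies the Fenchel--Moreau theorem to every slice, proves that the conjugates are continuous in $x$, and concludes by compactness. Both import the approximation of a convex function by affine minorants, which is the substance of the theorem when $X$ is a point. Both then need a separate argument for $x$. Appendix~\ref{app:main} imports no theorem of convex analysis, and the one inequality \eqref{eq:quad} serves both purposes.
\end{remark}

\begin{remark}[Comparison to jointly convex approximators]
Expanding the square in Eq.~\eqref{eq:form} gives
\begin{equation}
\hat f(x,u)=g(x,u)-K\lVert x\rVert^2,
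\end{equation}
where $g$ is an ordinary MA network in the joint variable $(x,u)$. The subtracted term has no effect on minimizers in $u$. Consequently, if $\lVert\hat f-f\rVert_\infty<\epsilon$, every minimizer $\hat u$ of $g(x,\cdot)$ on $U$ satisfies
\begin{equation}
f(x,\hat u)<\min_{u\in U}\hat f(x,u)+\epsilon<\min_{u\in U}f(x,u)+2\epsilon .
\end{equation}
Jointly convex networks thus suffice for near-optimal decisions, although they cannot in general approximate the values of $f$.
\end{remark}

\section{Conclusion}
\label{sec:con}
The universal approximation theorem for PMA networks was derived from a quadratic bound, a penalized minimization, and a finite cover. No assumption on Lipschitz continuity or on the interior of the decision space was made at any stage of that proof. The construction shows that condition-dependent slopes are unnecessary for universality. How much they can reduce the size of a network was not addressed.

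\appendices
\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\setcounter{equation}{0}
\renewcommand{\theequation}{\thesection.\arabic{equation}}

\begin{proof}
\emph{Step 1: a quadratic bound.}
By uniform continuity, there is $\delta>0$ such that $\lvert f(z)-f(z')\rvert<\epsilon$ whenever $\lVert z-z'\rVert<\delta$. Choose $K>0$ with $K\delta^2\ge2\lVert f\rVert_\infty$. Considering the cases $\lVert z-z'\rVert<\delta$ and $\lVert z-z'\rVert\ge\delta$ gives, for all $z,z'\in X\times U$,
\begin{equation}
\lvert f(z)-f(z')\rvert<\epsilon+K\lVert z-z'\rVert^2 .
\label{eq:quad}
\end{equation}

\emph{Step 2: one term for each point.}
Given $z=(y,w)\in X\times U$, let $p$ minimize the continuous function $v\mapsto f(y,v)+K\lVert v-w\rVert^2$ on $U$. Define a term of the form \eqref{eq:form} by
\begin{equation}
\begin{split}
\ell_z(x,u):={}&f(y,p)+2K\langle w-p,u-p\rangle\\
&-K\lVert x-y\rVert^2 .
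\end{split}
\label{eq:term}
\end{equation}
For $u\in U$ and $0<t\le1$, compare the minimizer $p$ with $p+t(u-p)\in U$. By convexity of $f(y,\cdot)$,
\begin{equation*}
\begin{split}
0\le{}&t\bigl(f(y,u)-f(y,p)\bigr)\\
&-2Kt\langle w-p,u-p\rangle+Kt^2\lVert u-p\rVert^2 .
\end{split}
\end{equation*}
Dividing by $t$ and letting $t\to0^+$ yields
\begin{equation*}
f(y,p)+2K\langle w-p,u-p\rangle\le f(y,u).
\end{equation*}
Two applications of Eq.~\eqref{eq:quad} now give
\begin{align}
\ell_z(x,u)&\le f(y,u)-K\lVert x-y\rVert^2<f(x,u)+\epsilon,
\label{eq:upper}\\
\ell_z(y,w)&=f(y,p)+2K\lVert w-p\rVert^2>f(y,w)-\epsilon,
\label{eq:lower}
\end{align}
where the first line holds for all $(x,u)\in X\times U$.

\emph{Step 3: a finite cover.}
The set $\{\ell_z>f-\epsilon\}$ is open in $X\times U$ and contains $z$ by Eq.~\eqref{eq:lower}. By compactness, finitely many of these sets, say those of $z_1,\dots,z_I$, cover $X\times U$. The PMA network $\hat f:=\max_i\ell_{z_i}$ then exceeds $f-\epsilon$ everywhere, and it is less than $f+\epsilon$ everywhere by Eq.~\eqref{eq:upper}. Since $\lvert\hat f-f\rvert$ attains its maximum, $\lVert\hat f-f\rVert_\infty<\epsilon$.
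\end{proof}

\section{Proof of Theorem~\ref{thm:size}}
\label{app:size}
\setcounter{equation}{0}

\begin{proof}
Put $\epsilon=Lr$ and $K=L/(2r)$. Then, Eq.~\eqref{eq:quad} holds because $Ls\le Lr/2+Ks^2$ for all $s\ge0$. Let $\hat f$ be the maximum of the terms \eqref{eq:term} over the $I$ centers. By Eq.~\eqref{eq:upper}, $\hat f<f+Lr$.

Given $(x,u)\in X\times U$, take a center $z=(y,w)$ within distance $r$ of it, and let $p$ be the corresponding minimizer. Expanding $\lVert(u-p)-(w-p)\rVert^2$ shows that
\begin{equation}
2\langle w-p,u-p\rangle\ge\lVert u-p\rVert^2-\lVert u-w\rVert^2,
\end{equation}
and Eq.~\eqref{eq:quad} gives
\begin{equation}
f(y,p)>f(x,u)-Lr-K\lVert x-y\rVert^2-K\lVert u-p\rVert^2 .
\end{equation}
Substituting both into Eq.~\eqref{eq:term},
\begin{equation}
\begin{split}
&\ell_z(x,u)-f(x,u)\\
&\quad>-Lr-2K\lVert x-y\rVert^2-K\lVert u-w\rVert^2\\
&\quad\ge-Lr-2Kr^2=-2Lr .
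\end{split}
\end{equation}
Hence, the continuous function $\lvert\hat f-f\rvert$ is less than $2Lr$ throughout the compact set $X\times U$, and so is its maximum.
\end{proof}

\end{document}
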